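# An almost quadratic conditional lower bound for inverse vertex obnoxious center location problems on networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Alizadeh and Burkard showed that a cheapest change of edge lengths which turns an interior point of a network with $m$ edges into an obnoxious center can be found in $O(m)$ time. We prove lower bounds for the model in which the facility must lie at a vertex. Assume that satisfiability of Boolean formulas cannot be decided exponentially faster than by exhaustive search. Then, for every $\varepsilon>0$, the vertex problem has no $O(m^{2-\varepsilon})$-time algorithm, even on planar bipartite networks with maximum degree three, polynomially bounded integer data and treewidth bounded in terms of $\varepsilon$. The exponent 2 is best possible for these networks, and the treewidth has to depend on $\varepsilon$. Without any hypothesis, algebraic computation trees need $\Omega(m\log m)$ steps already for tree networks with unit costs.

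**Keywords** Obnoxious center location · Inverse optimization · Lower bounds · Parametric edge cover · Treewidth

## 1 Introduction

An obnoxious center of a network is a location whose distance to the nearest customer is as large as possible. In the inverse problem the location is given, and the edge lengths have to be changed at minimum cost so that it becomes optimal.

Alizadeh and Burkard (2013) solved this problem in $O(m)$ time on an unweighted network with $m$ edges. They allow a separate cost coefficient for every edge, but the given location must be an interior point of an edge. Their running time is optimal, so the question is how far it extends.

The closest relative of their model is the *vertex* model, in which only vertices are admissible locations. Alizadeh and Etemad (2018) solved its inverse version in linear time if lengths may only grow, in cubic time if they may only shrink, and in strongly polynomial time in general. Inverse problems with other obnoxious objectives are known to be NP-hard, see Gassner (2008) for the 1-maxian and Pham and Nguyen (2020) for the anti-$k$-centrum. We know of no superlinear lower bound for the inverse vertex obnoxious center problem.

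Our main lower bound rests on the following assumption. A formula is built from literals by binary conjunctions and disjunctions, and its length is the number of literal occurrences.

**Hypothesis (H)** *There is no $\delta>0$ such that satisfiability of formulas with $\nu$ variables and length $\lambda$ can be decided in $2^{(1-\delta)\nu}\lambda^{O(1)}$ time.*

Assumptions of this kind were used for polynomial time problems by Abboud et al. (2016). We use neither the exponential time hypothesis nor its strong form for clauses of bounded length, both of which are contradicted by a recent preprint (OpenAI 2026). Hypothesis (H) follows from its analogue for conjunctive normal forms with unrestricted clause length, which Kundu et al. (2026) list among the hypotheses not known to be ruled out.

In this paper we obtain the following results for the vertex model.

- Under (H), no exponent below 2 is possible, even on planar bipartite networks of maximum degree three with polynomially bounded integer data. On bipartite networks with such data, $m^{2+o(1)}$ time suffices.
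- For fixed treewidth $w$, the problem is solvable in $O(m^{2-1/(16w+20)})$ time. Under (H), the best exponent is at least $2-O(1/\log w)$.
- Suppose that there are no modification bounds and that the reduction costs are positive integers with sum $C$. Then $O(C\log m)$ time suffices for fixed treewidth. Under (H), for every rational $\gamma\in(1,2]$, no exponent below $\gamma$ works for all fixed treewidths on the instances with $C\le m^\gamma$.
- For unit costs and no modification bounds, algebraic computation trees need depth $\Omega(m\log m)$ even on tree networks. This matches the preceding algorithm.

The main construction builds on the recursive parametric shortest path instances of Carstensen (1983) and Mulmuley and Shah (2001), and on their planar version by Gajjar and Radhakrishnan (2019). Those instances are designed to have many break points, and their width grows with the depth of the recursion. We need a recursion whose treewidth is independent of its depth and whose distance function takes prescribed values, so that it can evaluate a formula.

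Section 2 states the model and expresses it by parametric edge covers. The lower bounds are proved in Sect. 3 and the algorithms are given in Sect. 4. Open questions are collected in Sect. 5.

## 2 The vertex obnoxious center location problem and its inverse model on networks

Let $G=(V,E)$ be a connected undirected network with $m\ge1$ edges of positive lengths $\ell(e)$, and let $d_\ell$ be its shortest path distance. A *vertex obnoxious center* is an optimal solution of

$$\text{maximize}\ \min_{v\in V\setminus\{p\}} d_\ell(v,p)\qquad\text{subject to}\ p\in V .$$

Write $E(v)$ for the set of edges incident with $v$. The objective value of $p$ is the smallest length in $E(p)$, which gives the following criterion.

**Lemma 2.1** (optimality criterion) *A vertex $s$ is a vertex obnoxious center if and only if, for some $z$, all edges of $E(s)$ have length at least $z$ and every other vertex is incident with an edge of length at most $z$.*

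An instance of the *inverse vertex obnoxious center location problem* (IVOCP) specifies a vertex $s$, costs $c^+(e),c^-(e)\ge0$ and bounds $u^+(e),u^-(e)\in[0,\infty]$. Put $t_+=\max\{t,0\}$. We look for positive lengths $\tilde\ell$ such that

(i) $s$ is a vertex obnoxious center under $\tilde\ell$;

(ii) $-u^-(e)\le\tilde\ell(e)-\ell(e)\le u^+(e)$ for every edge $e$;

(iii) subject to (i) and (ii), the following total cost is minimum:

$$\sum_{e\in E}\Bigl(c^+(e)\bigl(\tilde\ell(e)-\ell(e)\bigr)_++c^-(e)\bigl(\ell(e)-\tilde\ell(e)\bigr)_+\Bigr).$$

An instance is *unbounded* if all bounds are infinite. We write $C=\sum_{e}c^-(e)$.

Running times count arithmetic operations and comparisons. For polynomially bounded integer data, all our algorithms and reductions run on a RAM with words of $O(\log m)$ bits. The conditional lower bound refers to deterministic algorithms on this machine.

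Call $X\subseteq E$ a *cover* if every vertex other than $s$ is incident with an edge of $X$. Define

$$h(z)=\sum_{e\in E(s)}c^+(e)(z-\ell(e))_+,\qquad 
g_e(z)=\begin{cases}c^-(e)(\ell(e)-z)_+&\text{if } z\ge\ell(e)-u^-(e),\\ \infty&\text{otherwise,}\end{cases}$$

and

$$F(z)=h(z)+\min_{X\text{ cover}}\ \sum_{e\in X}g_e(z).\tag{1}$$

Let $z_{\min}=\min_{e\in E(s)}\ell(e)$ and $z_{\max}=\min_{e\in E(s)}(\ell(e)+u^+(e))$. The *candidates* are the finite numbers among $z_{\max}$, $\ell(e)$ and $\ell(e)-u^-(e)$, $e\in E$, which lie in $[z_{\min},z_{\max}]$. The next lemma explains the polynomial solvability found by Alizadeh and Etemad (2018), and we claim no novelty for it.

**Lemma 2.2** *The optimal value of IVOCP is the minimum of $F$ on $[z_{\min},z_{\max}]$, where $\infty$ means infeasibility. The minimum is attained at a candidate.*

*Proof* Let $\tilde\ell$ be feasible and put $z=\min_{e\in E(s)}\tilde\ell(e)\le z_{\max}$. The edges with $\tilde\ell(e)\le z$ form a cover, so $\tilde\ell$ costs at least $F(z)$. If $z<z_{\min}$, then $F(z)\ge F(z_{\min})$, because $h(z_{\min})=0$ and all $g_e$ are nonincreasing.

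Conversely, take $z\in[z_{\min},z_{\max}]$ and a cover $X$ of finite cost. Give length $z$ to the edges of $E(s)$ shorter than $z$ and to the edges of $X$ longer than $z$. This is feasible by Lemma 2.1 and costs $h(z)+\sum_{e\in X}g_e(z)$.

For fixed $X$, this cost is finite on a closed, possibly empty, subinterval. There it is nonnegative, continuous and piecewise linear, and its break points and finite end points are candidates. □

## 3 The lower bounds

We begin with a bound which needs no hypothesis. Ben-Or (1983) proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^N$ with $J$ connected components has depth at least $c_1\log J-c_2N$, for absolute constants $c_1,c_2>0$.

**Theorem 3.1** *Algebraic computation trees which compute the optimal value of IVOCP need depth $\Omega(m\log m)$, even for unbounded instances on tree networks with unit costs.*

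*Proof* Let $a\in[1,N]^N$. Attach $N$ pendant edges of length 1 to $s$. For $j=1,\dots,N$ also attach a path whose lengths, starting from $s$, are

$$j,\quad 1,\quad N,\quad 2N-a_j,\quad N,\quad 1 .$$

For $z\in[1,N]$ the edges of length 1 cost nothing in (1). They leave only the ends of the fourth edge of each path to be covered. On path $j$ this costs

$$\min\{2N-a_j-z,\ 2N-2z\}=2N-z-a_j-(z-a_j)_+ .$$

Hence $F(z)=N(2N-1)-\sum_ja_j+\Delta(z)$ on $[1,N]$, where

$$\Delta(z)=\sum_j(z-j)_+-\sum_j(z-a_j)_+ .$$

For $z\ge N$ a cover of cost zero exists and $F$ increases. Thus the optimal value tells us whether $\Delta\ge0$ on $[1,N]$.

With $O(N)$ further operations we can test whether $a\in[1,N]^N$ and whether $\sum_j(N-a_j)^2=\sum_j(N-j)^2$. The last equation says that $\int_1^N\Delta=0$. So all three tests succeed exactly when $a\in[1,N]^N$ and $\Delta$ vanishes on $[1,N]$. By comparing slopes, this means that $a$ is a permutation of $(1,\dots,N)$. These $N!$ points are isolated and $m=7N$, so Ben-Or's theorem applies. □

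We turn to the main bound. As in Williams (2005), we split the variables of a formula into two groups. The digits of the threshold $z$ in (1) will encode an assignment of the first group. For every assignment of the second group, the network will contain a small part which reads these digits and evaluates the formula. The construction has three steps.

**Step 1: Reading the digits of the threshold.**

A *strip* is a directed graph drawn without crossings in a rectangle, such that all arcs run strictly from left to right and all indegrees and outdegrees are at most two. The nodes on the left and right sides are its *inputs* and *outputs*. They are numbered $0,1,\dots$ from the bottom.

Each arc is either a *toll arc*, whose cost is a constant integer of any sign, or a *probe*, whose cost is $(z-A)^2$ for an integer *center* $A$. A strip has *rank* $K$ if every input–output path contains exactly $K$ probes.

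Strips are put *in series* by identifying the outputs of one with the inputs of the next. The *mirror image* of a strip arises by reflecting it in a vertical line and reversing all arcs.

Fix positive integers $b$ and $D$, and put

$$B=2^b,\qquad P_k=4(32B)^{D-k}\quad(k=0,\dots,D).$$

For given, possibly empty, sets $I_1,\dots,I_D\subseteq\{0,\dots,B-1\}$ let

$$Z_k=\{P_0+a_1P_1+\dots+a_kP_k:\ a_j\in I_j\}.$$

All elements of $Z_k$ are multiples of $P_k$.

**Procedure STRIP** (Builds a strip $S_k(\beta)$ with $B$ inputs and $B$ outputs, for an integer $\beta$ with $|\beta|\le P_k/2$)

1. If $k=0$, join each input $x$ to output $x$ by a probe with center $P_0+\beta x$, and stop.
2. Put $P=P_k$, $Q=P-\beta$ and $\kappa=4^{k-1}$. Let $S'=S_{k-1}(-2Q)$. Let $S''$ consist of a copy of $S_{k-1}(2P)$ and, above it, a second copy in which all centers are increased by $2PB$.
3. For $0\le a<B$ let $\chi(a)=0$ if $a\in I_k$ and $\chi(a)=1$ otherwise, and put $\varphi(a)=a^2+\chi(a)$. Build a strip $R$ with $B$ inputs, $2B$ outputs and inner nodes $(t,y)$, where $0\le t<B$ and $0\le y<2B$. It has the following toll arcs, whenever both ends exist:
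   - from input $x$ to $(0,x)$, of cost $2\kappa\bigl(PQ\varphi(0)-(P+Q)Qx^2\bigr)$;
   - from $(t-1,y)$ to $(t,y)$, of cost $0$;
   - from $(t-1,y)$ to $(t,y+1)$, of cost $2\kappa PQ\bigl(\varphi(t)-\varphi(t-1)\bigr)$;
   - from $(B-1,y)$ to output $y$, of cost $-2\kappa(P+Q)Py^2$.
4. Put $S'$, $R$ and $S''$ in series. Return this strip in series with its mirror image.

The recursive calls are admissible because $P/2\le Q\le3P/2$ and $3P\le P_{k-1}/2$.

Let $T(x,x';z)$ be the minimum cost of a path from input $x$ to output $x'$ in $S_k(\beta)$. We compare it with

$$U(x,x';z)=\begin{cases}\operatorname{dist}(z-\beta x,Z_k)^2&\text{if }x=x',\\ \infty&\text{otherwise.}\end{cases}$$

Minima over empty sets are infinite.

**Lemma 3.2** *For all $x,x'$ and all real $z$,*

$$\min\{4^{-k}T(x,x';z),\ P_k^2/16\}=\min\{U(x,x';z),\ P_k^2/16\}.\tag{2}$$

*Proof* The case $k=0$ is clear. Let $k\ge1$. By induction, all input–output paths in $S'$ and $S''$ have nonnegative cost. Moreover, after truncation at

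$$\kappa P_{k-1}^2/16=64\kappa B^2P^2,$$

their minimum path costs agree with the following values:

- $\kappa\operatorname{dist}(z+2Qx,Z_{k-1})^2$ from $x$ to $x$ in $S'$;
- $\kappa\operatorname{dist}(z-2Py,Z_{k-1})^2$ from $y$ to $y$ in $S''$;
- $\infty$ between an input and an output with different numbers.

A path in $R$ from $x$ to $y$ exists exactly when $a=y-x$ lies in $\{0,\dots,B-1\}$. The second differences of $\varphi$ are at least $2-2=0$, so it is cheapest to climb in the first $a$ steps. Since

$$PQ(y-x)^2-(P+Q)(Qx^2+Py^2)=-(Qx+Py)^2,$$

the minimum cost from $x$ to $y$ in $R$ is

$$2\kappa\bigl(PQ\chi(a)-(Qx+Py)^2\bigr).\tag{3}$$

We also use the estimate $0\le Qx+Py\le\frac72BP$ and, for real $r$, the identity

$$(r+2Qx)^2+(r-2Py)^2-2(Qx+Py)^2=2(r-Py+Qx)^2.\tag{4}$$

Suppose first that $4^{-k}T<P^2/16$, that is, $T<\kappa P^2/4$. Take a cheapest path. By (3), its passages through $R$ and the mirror image of $R$ together cost at least $-49\kappa B^2P^2$. Hence each of its four passages through $S'$, $S''$ and their mirror images costs less than $64\kappa B^2P^2$, and so ends at the number at which it starts. These four numbers are therefore $x,y,y,x'$ for some $y$.

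Each of the points $z+2Qx$, $z-2Py$ and $z+2Qx'$ is at distance less than $8BP$ from $Z_{k-1}$ and at distance at most $4BP$ from $z$. Their nearest points in $Z_{k-1}$ thus differ by less than $24BP<P_{k-1}$. So they are one and the same point $\zeta$.

Put $r=z-\zeta$, $a=y-x$ and $a'=y-x'$. From (3) and (4),

$$T/\kappa=2(r-Py+Qx)^2+2(r-Py+Qx')^2+2PQ\bigl(\chi(a)+\chi(a')\bigr).$$

The first two terms add up to at least $Q^2(x-x')^2$. As $T/\kappa<P^2/4$ and $Q\ge P/2$, we obtain $x=x'$ and $a\in I_k$. Finally,

$$r-Py+Qx=z-\beta x-(\zeta+aP)\tag{5}$$

and $\zeta+aP\in Z_k$. Hence $4^{-k}T\ge U$.

Suppose next that $U<P^2/16$. Then $x=x'$. Let $\zeta+aP$, with $\zeta\in Z_{k-1}$ and $a\in I_k$, be the point of $Z_k$ nearest to $z-\beta x$. Put $r=z-\zeta$ and $y=x+a$. By (5), both $|r+2Qx|$ and $|r-2Py|$ are less than $P/4+\frac72BP<8BP$.

So $S'$ can be crossed from $x$ to $x$ at cost at most $\kappa(r+2Qx)^2$, and $S''$ from $y$ to $y$ at cost at most $\kappa(r-2Py)^2$. Join these passages through $R$ and append the mirror image of the resulting path. By (3)–(5), this gives $4^{-k}T\le U$.

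If either of $4^{-k}T$ and $U$ is below $P^2/16$, the two implications together show that they are equal. This is (2). □

Call a strip *narrow* if its underlying graph has a tree decomposition with bags of at most $14B$ nodes, one of which contains all inputs and outputs.

**Lemma 3.3** *The strip $S_D(0)$ is narrow, has rank $4^D$, and has $O(6^DB^2)$ nodes and arcs. Its centers lie in $(0,2P_0)$, and its tolls have absolute value at most $4^DP_0^2$.*

*Proof* A strip of level $k$ consists of six strips of level $k-1$ and $O(B^2)$ further nodes and arcs. Every input–output path crosses four of the six. This gives the size and the rank.

A strip of level 0 fits into one bag. For level $k$, put all inputs and outputs of $S'$, $R$, $S''$ and their mirror images into a bag $Y$. It has $10B$ nodes. Attach the decompositions of the six smaller strips to $Y$. For $R$, attach the path of bags

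$$Y\cup\{(t-1,y),(t,y):0\le y<2B\},\qquad t=1,\dots,B-1,$$

and do the same for its mirror image. No bag has more than $14B$ nodes.

The calls at level 0 have $|\beta|\le3P_1$. Hence every center differs from $P_0$ by at most $3BP_1+2B\sum_{k\ge1}P_k<P_0$. The bound on the tolls follows from item 3 of the procedure, since $32BP\le P_0$. □

**Step 2: Evaluating a formula.**

Let $Z$ be the set $Z_D$ obtained when all digits are allowed. It consists of $N=B^D$ integers $z_1<\dots<z_N$ in $[P_0,2P_0)$. Writing the digits $a_1,\dots,a_D$ in binary identifies $Z$ with the truth assignments of $bD$ variables.

For a strip with one input and one output, let $f(z)$ denote the minimum cost of an input–output path. Two such strips are put *in parallel* by drawing one above the other and joining them to a new input and a new output by four arcs of toll 0. Series composition adds the functions $f$, and parallel composition takes their minimum. Both operations preserve narrowness, because one new bag of at most six nodes suffices.

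**Lemma 3.4** *Let $\Phi$ be a formula of length $\lambda$ with $bD+\nu'$ variables, and put $M=2^{\nu'}$. One can construct a narrow strip with one input, one output, rank $K=4^D\lambda M$ and size $O(6^DB^2\lambda^2M)$ such that, for all $z\in Z$,*

$$f(z)=\bigl|\{\tau\in\{0,1\}^{\nu'}:\ \Phi(z,\tau)\text{ is false}\}\bigr|.$$

*Its centers and tolls obey the bounds of Lemma 3.3.*

*Proof* Say that a strip *represents* $W\subseteq Z$ if $f=0$ on $W$ and $f\ge1$ on $Z\setminus W$. A *basic strip* is a strip $S_D(0)$ from which all inputs and outputs except those numbered 0 have been deleted. Since $P_D=4$, Lemma 3.2 shows that it represents $Z_D$. The basic strip representing all of $Z$ is called *neutral*.

Fix $\tau$. Each literal of $\Phi(\cdot,\tau)$ is a constant or a condition on one digit. Its truth set is therefore represented by a basic strip for suitable sets $I_j$.

We claim that the truth set of a subformula of length $j$ is represented by a strip of rank $4^Dj$ made of at most $j^2$ basic strips. Let the two parts of the subformula have lengths $j_1$ and $j_2$. For a conjunction, put their strips in series. For a disjunction, append $j_2$ neutral strips to the first and $j_1$ neutral strips to the second, and put the results in parallel. The claim follows from $j_1^2+j_2^2+j_1+j_2\le(j_1+j_2)^2$.

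Put the strip for $\Phi(\cdot,\tau)$ in parallel with a series of $\lambda$ neutral strips and one arc of toll 1. On $Z$, the resulting function is 0 where $\Phi(z,\tau)$ is true and exactly 1 elsewhere. Finally, put these $M$ strips in series. □

**Step 3: Building the network.**

Take the strip of Lemma 3.4 and delete all nodes which lie on no input–output path. For a probe $\alpha$ with center $A$ put $p_\alpha=A^2$ and $q_\alpha=2A$. For a toll arc let $p_\alpha$ be its toll and $q_\alpha=0$. As the strip has rank $K$,

$$f(z)-Kz^2=\min_{\text{paths }\pi}\ \sum_{\alpha\in\pi}(p_\alpha-q_\alpha z).\tag{6}$$

Subdivide every arc $\alpha$ into two arcs $\alpha'$ and $\alpha''$, and let $n+1$ be the resulting number of nodes. We now apply the standard reduction from paths to matchings. Replace each inner node $v$ by an edge $v^-v^+$, attach its incoming arcs to $v^-$ and its outgoing arcs to $v^+$, and forget the directions.

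The resulting graph $G_0$ has $2n$ vertices. It is connected and bipartite, has maximum degree at most three, and has treewidth less than $28B$. It is planar, because the incoming arcs of each node are consecutive in the drawing.

In a perfect matching of $G_0$, each inner node uses either $v^-v^+$ or exactly one incoming and one outgoing arc. Since the strip is acyclic, the perfect matchings correspond to the input–output paths.

The network $G$ consists of $G_0$, a new path $v_1\dots v_N$, an edge from $v_1$ to the input, and a pendant edge $e_i$ at each $v_i$. We call $e_1,\dots,e_N$ the *teeth*, and we let $s$ be the leaf of $e_1$. Then $G$ is still connected, planar and bipartite, with maximum degree at most three and treewidth less than $28B$.

The instance is unbounded and has $c^+=c^-=c$. Put

$$\Gamma=\max_\alpha\bigl(|p_\alpha|+q_\alpha+(1+q_\alpha)z_N\bigr),\qquad L=(2n+2)\Gamma,\qquad \rho_\alpha=L\bmod(1+q_\alpha),$$

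and define

$$c(\alpha')=1+q_\alpha,\quad \ell(\alpha')=\frac{L-\rho_\alpha}{1+q_\alpha},\qquad c(\alpha'')=1,\quad \ell(\alpha'')=L+p_\alpha+\rho_\alpha .$$

All remaining edges except the teeth get cost 1 and length $L$. Let $C_0$ be the sum of the costs defined so far, and put

$$\sigma_i=n+K(z_i+z_{i+1})\quad(1\le i<N),\qquad \sigma_N=\sigma_{N-1}+C_0 .$$

The teeth get

$$\ell(e_i)=z_i,\qquad c(e_1)=\sigma_N,\qquad c(e_i)=\sigma_i-\sigma_{i-1}\quad(i\ge2).$$

All lengths and costs are positive integers.

**Lemma 3.5** *The optimal value of this instance is $\Theta+\min_{z\in Z}f(z)$, where*

$$\Theta=n(L-z_1)-Kz_1^2+\sum_{i\ge2}c(e_i)(z_i-z_1).$$

*Proof* We have $z_{\min}=z_1$ and $h(z)=\sigma_N(z-z_1)$ for $z\ge z_1$. For $z\ge z_N$ the teeth cost nothing in a cover, so the cost of any cover falls at a rate of at most $C_0\le\sigma_N$. Hence $F$ is nondecreasing there, and it suffices to consider $z\in[z_1,z_N]$.

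The teeth $e_2,\dots,e_N$ belong to every cover, and $e_1$ can be added at no cost. It remains to cover the $2n$ vertices of $G_0$ by other edges. Each such edge satisfies

$$|c(e)(\ell(e)-z)-L|\le\Gamma .$$

In particular $\ell(e)>z$, and $g_e(z)\in[L-\Gamma,L+\Gamma]$. Since $(n+1)(L-\Gamma)>n(L+\Gamma)$, a cheapest choice has exactly $n$ edges and is a perfect matching of $G_0$.

We have $g_{\alpha'}(z)+g_{\alpha''}(z)=2(L-z)+p_\alpha-q_\alpha z$, and each edge $v^-v^+$ costs $L-z$. With (6) this gives

$$F(z)=\psi(z)+n(L-z)+f(z)-Kz^2,$$

where

$$\psi(z)=\sigma_N(z-z_1)+\sum_{i\ge2}c(e_i)(z_i-z)_+ .$$

On $[z_i,z_{i+1}]$ the function $\psi$ is linear with slope $\sigma_i$, and (6) is concave. So $F$ attains its minimum in $Z$. Summing over these intervals yields

$$\psi(z_i)=\psi(z_1)+n(z_i-z_1)+K(z_i^2-z_1^2).$$

Hence $F(z_i)=\Theta+f(z_i)$, and Lemma 2.2 completes the proof. □

It remains to choose the sizes of the two groups of variables. The case $\gamma=2$ of the following theorem is the almost quadratic bound.

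**Theorem 3.6** *Assume (H). Let $\gamma\in(1,2]$ be rational, let $0<\varepsilon<\gamma-1$, and put $w=28\cdot2^{\lceil24/\varepsilon\rceil}$. Then the optimal value of IVOCP cannot be computed in $O(m^{\gamma-\varepsilon})$ time. This holds even for unbounded instances on planar bipartite networks of maximum degree three and treewidth at most $w$, with integer lengths of size $O(m^4)$ and positive integer costs $c^+=c^-$ satisfying $C\le m^\gamma$.*

*Proof* Put $b=\lceil24/\varepsilon\rceil$, so that $B$ is a constant. Let $\Phi$ be a formula of length $\lambda$. After adding $O(1)$ dummy variables, its number of variables has the form

$$\nu=bD+\nu',\qquad \nu'=\left\lceil\frac{(b+6)D}{\gamma-1}\right\rceil .$$

We may assume that $D$ exceeds any fixed constant. Note that $\nu'\ge bD$, so $N\le M$ and $\nu'\ge\nu/2$.

Build the instance of Steps 1–3. By Lemmas 3.4 and 3.5, $\Phi$ is satisfiable if and only if the optimal value is less than $\Theta+M$. The number of edges satisfies

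$$4^DM\le K\le m=O(6^D\lambda^2M).$$

We check the sizes of the data. We have

$$P_0=4\cdot2^{(b+5)D}\le4\cdot2^{-D}M^{\gamma-1}\le4\cdot2^{-D}m^{\gamma-1}.$$

Both $C_0$ and $\sigma_N$ are $O(mP_0)$. Hence $C\le C_0+2\sigma_N\le m^\gamma$ for large $D$. The lengths are $O(m4^DP_0^2)=O(m^4)$. The instance and $\Theta$ can be computed in $m(\log m)^{O(1)}$ time, which is $O(m^{\gamma-\varepsilon})$.

An $O(m^{\gamma-\varepsilon})$-time algorithm would therefore decide satisfiability in $2^{(\gamma-\varepsilon)\nu'+6D}\lambda^{O(1)}$ time. Now $\gamma\nu'\le\nu+6D+1$ and $12D\le12\nu'/b\le\varepsilon\nu'/2$. Thus

$$(\gamma-\varepsilon)\nu'+6D\le\nu+1-\varepsilon\nu'/2\le(1-\varepsilon/4)\nu+1,$$

which contradicts (H). □

## 4 The solution algorithms

We now derive the upper bounds which complement Sect. 3. By the proof of Lemma 2.2, it suffices to find a best threshold and a cheapest cover for it.

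In a bipartite network, a cheapest cover for fixed $z$ is a minimum cost circulation. Delete the edges of infinite cost, and discard $z$ if a vertex other than $s$ becomes isolated. Direct the remaining edges from one color class to the other, with capacity 1 and cost $g_e(z)$. Close the circulation through one additional node, and require at least one unit of flow through each vertex of $V\setminus\{s\}$.

Van den Brand et al. (2023) solve minimum cost flow problems with $m$ arcs and polynomially bounded integer data deterministically in $m^{1+o(1)}$ time. As there are $O(m)$ candidates, we obtain the following consequence of Lemma 2.2.

**Corollary 4.1** *On bipartite networks with polynomially bounded integer data, IVOCP can be solved in $m^{2+o(1)}$ time.*

From now on let the treewidth be at most a fixed number $w$. We use parametric dynamic programming over a balanced decomposition, in the spirit of Fernández-Baca and Slutzki (1994).

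A tree decomposition of width at most $w$ can be found in linear time (Bodlaender 1996). By duplicating bags, we may assume that its tree has $O(m)$ nodes and maximum degree three, and that each edge of $G$ is assigned to a node of its own whose bag contains both ends.

A *piece* is a subtree which is a single node or is left by at most two tree edges. For a piece $t$, let $\mu_t$ be its number of nodes and $E_t$ the set of edges assigned to it. Let $\partial_t$ be the set of vertices incident with both $E_t$ and $E\setminus E_t$. This set lies in at most two bags, so $|\partial_t|\le2(w+1)$.

**Lemma 4.2** *A piece $t$ with $\mu_t\ge2$ can be partitioned in $O(\mu_t)$ time into at most seven pieces, each with at most $\mu_t/2$ nodes.*

*Proof* Make a centroid of $t$ a piece of its own. This leaves at most three components, each with at most $\mu_t/2$ nodes. At most one of them is left by three tree edges, and the others are pieces. In that component, make the median of the inner ends of the three edges a piece of its own. Each of the at most three new components is left by at most two edges. □

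Starting from the whole tree, we obtain a hierarchy of pieces of depth $O(\log m)$ in $O(m\log m)$ time.

For $W\subseteq\partial_t$, let $H_{t,W}(z)$ be the minimum of $\sum_{e\in X}g_e(z)$ over all $X\subseteq E_t$ which cover $W$ and all ends of edges of $E_t$ outside $\partial_t\cup\{s\}$. At the root, $F=h+H_{t,\emptyset}$. If $t$ has children $t_1,\dots,t_j$, then

$$H_{t,W}=\min\ \sum_{i=1}^jH_{t_i,W_i}.\tag{7}$$

The minimum ranges over all choices $W_i\subseteq\partial_{t_i}$ whose union contains $W$ and $\bigl(\bigcup_i\partial_{t_i}\bigr)\setminus(\partial_t\cup\{s\})$. There are at most $2^{14(w+1)}$ choices.

The *table* of $t$ stores the coarsest partition of the real line into half-open intervals on which every $H_{t,W}$ is linear or identically infinite, together with these functions. Let $\pi_t$ be its number of intervals.

**Lemma 4.3** *The table of $t$ can be computed from those of its children in $O(\sum_i\pi_{t_i})$ time, and $\pi_t\le3\mu_t^{\eta}$ with $\eta=16w+19$. For unbounded instances with positive integer costs $c^-$, we also have $\pi_t=O(1+C_t)$, where $C_t=\sum_{e\in E_t}c^-(e)$.*

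*Proof* Overlay the partitions of the children. On each resulting interval, each of the at most $2^{2(w+1)}$ functions (7) is a lower envelope of at most $2^{14(w+1)}$ linear functions. This gives the running time and the inequality

$$\pi_t\le2^{16(w+1)}\sum_i\pi_{t_i}.$$

A single node has $\pi_t\le3$. The bound $3\mu_t^\eta$ now follows from Lemma 4.2 by induction.

In an unbounded instance all $g_e$ are finite and convex. Therefore

$$H_{t,W}-\sum_{e\in E_t}g_e=\min_X\Bigl(-\sum_{e\in E_t\setminus X}g_e\Bigr)$$

is concave. Its slopes are integers in $[0,C_t]$. Hence $H_{t,W}$ has at most $C_t+|E_t|\le2C_t$ break points. □

These estimates lead to the following running times.

**Theorem 4.4** *For fixed $w$, IVOCP on networks of treewidth at most $w$ can be solved*

*(a) in $O(m^{2-1/(16w+20)})$ time for arbitrary costs and bounds;*

*(b) in $O(C\log m)$ time for unbounded instances with positive integer costs $c^-$.*

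*Proof* For (b), compute all tables. By Lemma 4.3, each level of the hierarchy takes $O(m+C)=O(C)$ time. Then add $h$ to the function at the root and find the minimum on $[z_{\min},\infty)$.

For (a), put $r=m^{1/\eta}$ and compute the tables only for the pieces with $\mu_t\le r$. This takes $O(mr^{\eta-1})=O(m^2/r)$ time per level.

Each level has $O(m/r)$ larger pieces. So there are $O((m/r)\log m)$ larger pieces and children of larger pieces. Process the candidates in increasing order. For each of them, read the values of the maximal small pieces by advancing a pointer in their tables, and evaluate (7) numerically for the larger pieces. The function $h$ is evaluated during the same sweep. The total time is $O((m^2/r)\log m)$, which is within the stated bound.

In both cases, one more evaluation of (7) at the best threshold recovers a cheapest cover. □

## 5 Conclusion and further research

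The linear running time for interior points does not extend to the vertex model. For unbounded instances with unit costs and fixed treewidth, the complexity is $\Theta(m\log m)$ in the algebraic computation tree model.

Edge-dependent costs, which are harmless for interior points, raise the complexity further if (H) holds. On unbounded instances with polynomially bounded positive integer data and $C\le m^\gamma$, the supremum of the optimal exponents over all fixed treewidths is then exactly $\gamma$, for every rational $\gamma\in(1,2]$. On bipartite networks with polynomially bounded integer data, the optimal exponent is then exactly 2.

For a single value of $w$, our bounds leave a gap between $2-O(1/\log w)$ and $2-\Omega(1/w)$. In particular, we do not know whether trees with arbitrary costs admit an almost linear algorithm. It would also be interesting to decide whether small costs still help when modification bounds are present or the treewidth is unbounded.
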